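\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\as}{\mathrel{:\!\cdot}}
\newcommand{\Jus}{{\uparrow}}

\title{Tree proportions from two substitutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An analogical proportion states that two pairs of objects are related in the same way. In Anti\'c's algebraic model, four finite terms $p,q,r,u$ are in proportion whenever Huet's anti-unification algorithm introduces the same variables for $(p,r)$ as for $(q,u)$. The known proof is a nested induction over all four terms. We prove the theorem from the definitions by a single induction with two cases. We then characterize all proportions in term algebras, and find that the condition is also necessary for ground terms. We add short proofs of Anti\'c's theorems on letter-by-letter proportions in the algebra of non-empty words and on monolinear proportions between integers and between words.
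\end{abstract}

\maketitle

\section{Introduction}

\textbf{Analogical proportions} $a:b::c:d$ express that the step from $a$ to $b$ resembles the step from $c$ to $d$. Stroppa and Yvon (2006) model them by factorizing the four objects. Anti\'c (2022) models them in an arbitrary algebra by comparing the rewrite rules, called justifications, which explain both steps. The sequel Anti\'c (2024) studies the latter model for numbers, words, and trees.

\textbf{Anti-unification} extracts the common pattern of two terms $p$ and $r$, their least general generalization $p\Uparrow r$. It goes back to Plotkin (1970), Reynolds (1970), and Huet (1976), and is surveyed by Cerna and Kutsia (2023). Theorem 51 of Anti\'c (2024) connects the two subjects. If $\Uparrow$ is computed by Huet's algorithm and $X(s)$ is the set of variables of $s$, then in the term algebra
\[
X(p\Uparrow r)=X(q\Uparrow u)\quad\Rightarrow\quad p:q::r:u.
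\]
That paper does not single out a main theorem. We take this one, which has the longest proof among the results announced in its introduction. Its proof, the only one known to us, first expresses one term through another by replacing selected occurrences of subterms (Lemma 48). It then runs a nested induction on the shapes of $p,q,r,u$ with about a dozen cases (Lemma 49).

The \textbf{aim of this paper} is a simpler proof. We use the same justification as Anti\'c, namely $(p\Uparrow r)\to(q\Uparrow u)$. We also use the classical substitutions which recover two terms from their generalization. The simplification comes from observing that, in Huet's formulation, \textbf{one pair of substitutions serves all pairs of terms at once}. Both lemmas, and the replacement operation, then become unnecessary. No earlier result is assumed.

In \S\ref{s:J} we prove, in a few lines, the form of Anti\'c's Uniqueness Lemma that we need.

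In \S\ref{s:T} we prove the theorem on \textbf{tree proportions} (Theorem \ref{t:main}). Our statement coincides with the printed one under the usual convention that anti-unification introduces fresh variables. Without such a convention the printed one is false (Remark \ref{r:fresh} and Example \ref{e:fresh}). We then go beyond it and give a necessary and sufficient condition (Theorem \ref{t:exact} and Corollary \ref{c:exact}).

The remaining sections are independent of \S\ref{s:T}. In \S\ref{s:W} we shorten the proof of Anti\'c's theorem on letter-by-letter \textbf{word proportions} in the algebra of non-empty words, and show that neither restriction can be dropped. In \S\ref{s:M} we replace his two case analyses of the \textbf{monolinear fragment}, for integers and for words, by one argument for cancellative monoids with at least two elements.

\section{Preliminaries}\label{s:P}

We follow Anti\'c (2022, 2024), and need only proportions within a single algebra.

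Fix a language $L$ of ranked function symbols, with constants of rank $0$, and a denumerable set $X$ of variables. A term $s$ is \textit{\textbf{ground}} iff $X(s)=\emptyset$. An \textit{\textbf{assignment}} in an $L$-algebra $\mathfrak A$ with universe $A$ is any map $\sigma:X\to A$, and $s\sigma$ is the value of $s$ under $\sigma$.

In the \textit{\textbf{term algebra}} $\mathfrak T$, whose universe $T$ consists of all finite terms, assignments are called \textit{\textbf{substitutions}}. There $s\sigma$ arises from $s$ by putting $x\sigma$ at each leaf labelled by a variable $x$. Hence
\begin{gather}
s\sigma=s\tau\quad\Leftrightarrow\quad \sigma\text{ and }\tau\text{ agree on }X(s),\label{eq:inj}\\
X(s\sigma)=\bigcup_{x\in X(s)}X(x\sigma).\label{eq:var}
\end{gather}
For a fixed injection $\chi:T\times T\to X$, \textit{\textbf{Huet's algorithm}} is the recursion
\[
v\Uparrow w:=
\begin{cases}
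f(v_1\Uparrow w_1,\ldots,v_n\Uparrow w_n)&\text{if }v=f(v_1,\ldots,v_n)\text{ and }w=f(w_1,\ldots,w_n),\\
\chi(v,w)&\text{otherwise,}
\end{cases}
\]
where $f\in L$ and $n\geq0$.

A \textit{\textbf{rule}} $s\to t$ is a pair of terms with $X(t)\subseteq X(s)$. An \textit{\textbf{arrow}} $a\to b$ is any pair of elements of $A$.

\begin{definition}[Anti\'c, 2022]\label{d:prop}
A rule $s\to t$ \textit{\textbf{justifies}} the arrow $a\to b$ iff $a=s\sigma$ and $b=t\sigma$ for some assignment $\sigma$. It is \textit{\textbf{trivial}} iff it justifies every arrow. Let $\Jus(a\to b\as c\to d)$ be the set of rules justifying both $a\to b$ and $c\to d$. The \textit{\textbf{arrow proportion}} $a\to b\as c\to d$ holds iff
\begin{enumerate}
\item[(a)] neither $a\to b$ nor $c\to d$ has a non-trivial justification, or
\item[(b)] $\Jus(a\to b\as c\to d)$ contains a non-trivial rule and is not a proper subset of $\Jus(a\to b\as c\to d')$ for any $d'\in A$.
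\end{enumerate}
The \textit{\textbf{analogical proportion}} $a:b::c:d$ holds iff all of the following do:
\[
a\to b\as c\to d,\qquad b\to a\as d\to c,\qquad c\to d\as a\to b,\qquad d\to c\as b\to a.
\]
\end{definition}

\section{Justifications}\label{s:J}

A single rule can settle the maximality required in (b). This is the idea of the Uniqueness Lemma of Anti\'c (2022; 2024, Lemma 7). Say that a term $s$ \textit{\textbf{determines}} an assignment $\sigma$ iff every assignment $\rho$ with $s\rho=s\sigma$ agrees with $\sigma$ on $X(s)$.

\begin{lemma}[Uniqueness Lemma]\label{l:U}
Let $\mathfrak A$ have at least two elements. If $X(s)=X(t)$ and each of $s,t$ determines each of $\sigma,\tau$, then $s\sigma:t\sigma::s\tau:t\tau$.
\end{lemma}

\begin{proof}
The rule $s\to t$ justifies $s\sigma\to t\sigma$ and $s\tau\to t\tau$. If it justifies $s\tau\to d'$ by means of $\rho$, then $\rho$ agrees with $\tau$ on $X(s)=X(t)$, so $d'=t\rho=t\tau$. As $|A|\geq 2$, the rule is therefore non-trivial, and it lies in none of the competing sets with $d'\neq t\tau$. Thus $s\sigma\to t\sigma\as s\tau\to t\tau$ holds by (b). Exchanging $s$ with $t$, or $\sigma$ with $\tau$, or both, gives the other three arrow proportions.
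\end{proof}

\section{Tree proportions}\label{s:T}

Throughout this section the algebra is $\mathfrak T$, the injection $\chi$ is arbitrary, and $p,q,r,u\in T$.

\subsection{The main theorem}

\begin{theorem}[Tree Proportion Theorem]\label{t:main}
If $X(p\Uparrow r)=X(q\Uparrow u)$, then $p:q::r:u$.
\end{theorem}

\begin{proof}
Since $\chi$ is injective, there are substitutions $\sigma,\tau$ with $\chi(v,w)\sigma=v$ and $\chi(v,w)\tau=w$ for all $v,w\in T$. We claim that
\begin{equation}\label{eq:proj}
(v\Uparrow w)\sigma=v\quad\text{and}\quad(v\Uparrow w)\tau=w\qquad\text{for all }v,w\in T.
\end{equation}
If $v\Uparrow w=\chi(v,w)$, this is the choice of $\sigma$ and $\tau$. Otherwise $v=f(v_1,\ldots,v_n)$ and $w=f(w_1,\ldots,w_n)$, and induction on $v$ gives
\[
(v\Uparrow w)\sigma=f\big((v_1\Uparrow w_1)\sigma,\ldots,(v_n\Uparrow w_n)\sigma\big)=f(v_1,\ldots,v_n)=v,
\]
and likewise $(v\Uparrow w)\tau=w$.

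For $s:=p\Uparrow r$ and $t:=q\Uparrow u$ we thus have $(p,q,r,u)=(s\sigma,t\sigma,s\tau,t\tau)$. By \eqref{eq:inj}, every term determines every substitution, so Lemma \ref{l:U} applies.
\end{proof}

\begin{remark}\label{r:fresh}
Let $Y$ be the set of variables occurring in $p,q,r,u$. The hypothesis printed in Anti\'c (2024, Theorem 51) is
\begin{equation}\label{eq:printed}
X(p\Uparrow r)-Y=X(q\Uparrow u)-Y.
\end{equation}
If $\chi$ supplies fresh variables, that is, takes no value in $Y$, then removing $Y$ changes nothing and \eqref{eq:printed} is exactly our hypothesis.

The proof of Lemma 48 in that paper also uses the variant $y\Uparrow y=y$ for $y\in Y$, which treats the input variables as constants. If they count as constants in rules as well, this variant is Theorem \ref{t:main} for the language $L\cup Y$ and the variables $X-Y$. So both readings are covered.
\end{remark}

Some such convention is needed for \eqref{eq:printed}:

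\begin{example}\label{e:fresh}
Let $a$ be a constant, let $\chi(x,x)=x$ and $\chi(x,a)=z$, and put
\[
p:=x,\qquad q:=f(x,x),\qquad r:=a,\qquad u:=f(a,x).
\]
Then $p\Uparrow r=z$ and $q\Uparrow u=f(z,x)$, so \eqref{eq:printed} holds. The rule $x\to f(x,x)$ justifies $p\to q$, whereas by \eqref{eq:var} no rule justifies $r\to u$. So that rule is non-trivial and there is no common justification. Both (a) and (b) fail, and with them $p:q::r:u$.
\end{example}

\subsection{The converse}

One more substitution gives an exact criterion. It is the substitution classically used to show that Huet's generalization is least general.

\begin{theorem}\label{t:exact}
The arrow proportion $p\to q\as r\to u$ holds iff
\begin{enumerate}
\item[(i)] $X(q\Uparrow u)\subseteq X(p\Uparrow r)$, or
\item[(ii)] $X(q)\not\subseteq X(p)$ and $X(u)\not\subseteq X(r)$.
\end{enumerate}
Moreover, \textup{(i)} holds iff $p\to q$ and $r\to u$ have a common justification.
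\end{theorem}

\begin{proof}
By \eqref{eq:var}, and because every rule justifies itself,
\begin{equation}\label{eq:just}
v\to w\text{ has a justification}\quad\Leftrightarrow\quad X(w)\subseteq X(v).
\end{equation}
An arrow between distinct variables has no justification, so no rule is trivial. Hence (a) is equivalent to (ii). By \eqref{eq:inj}, a rule justifies $r\to u'$ for at most one $u'$. Hence (b) is equivalent to the existence of a common justification, and only the last assertion remains.

If (i) holds, then $(p\Uparrow r)\to(q\Uparrow u)$ is a rule, and it justifies both arrows by \eqref{eq:proj}. Conversely, let $(p,q,r,u)=(s\alpha,t\alpha,s\beta,t\beta)$ for a rule $s\to t$ and substitutions $\alpha,\beta$. Define $x\rho:=x\alpha\Uparrow x\beta$ for $x\in X$. The first clause of Huet's recursion gives $v\rho=v\alpha\Uparrow v\beta$ for every term $v$, by induction on $v$. So $s\to t$ justifies $(p\Uparrow r)\to(q\Uparrow u)$, and (i) follows from \eqref{eq:just}.
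\end{proof}

\begin{corollary}\label{c:exact}
We have $p:q::r:u$ iff each of the tuples $(p,q,r,u)$ and $(q,p,u,r)$ satisfies \textup{(i)} or \textup{(ii)}. If $X(p)=X(q)$ or $X(r)=X(u)$, in particular if the terms are ground, then
\[
p:q::r:u\quad\Leftrightarrow\quad X(p\Uparrow r)=X(q\Uparrow u).
\]
\end{corollary}

\begin{proof}
Condition (ii) and the existence of a common justification are both symmetric in the two arrows. So the four arrow proportions of Definition \ref{d:prop} reduce to the first two. Under the extra assumption, (ii) fails for both tuples.
\end{proof}

\begin{example}
The extra assumption cannot be omitted. For distinct variables $x,y,z$ we have $x:y::x:z$ by (ii), although $x\Uparrow x$ and $y\Uparrow z$ are different variables.
\end{example}

\section{Word proportions}\label{s:W}

Now let $A$ be a non-empty alphabet. We work in the algebra $(A^+,\cdot,A^+)$ of non-empty words under concatenation, with every word as a constant.\footnote{We take $A^+=A^\ast-\{\varepsilon\}$ as in Anti\'c (2022), and read the union printed in Anti\'c (2024, \S2) as a misprint.} The next result is Theorem 43 of Anti\'c (2024), with his letter-by-letter version of the Stroppa--Yvon relation (Definition 41 there) written out. The rule is essentially his. Counting letters, as in his Proposition 40, replaces the manipulation of word equations.

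\begin{theorem}\label{t:words}
Let $n\geq1$ and $a_i,b_i,c_i,d_i\in A$, and suppose that for each $1\leq i\leq n$,
\begin{equation}\label{eq:SY}
(a_i=b_i\text{ and }c_i=d_i)\quad\text{or}\quad(a_i=c_i\text{ and }b_i=d_i).
\end{equation}
Then $a_1\ldots a_n:b_1\ldots b_n::c_1\ldots c_n:d_1\ldots d_n$ holds in $(A^+,\cdot,A^+)$.
\end{theorem}

\begin{proof}
Take distinct variables $x_1,\ldots,x_n$. Put $(s_i,t_i):=(x_i,x_i)$ if the first alternative holds at $i$, and $(s_i,t_i):=(a_i,b_i)=(c_i,d_i)$ otherwise. The terms $s:=s_1\ldots s_n$ and $t:=t_1\ldots t_n$ have the same variables. With $x_i\sigma:=a_i$ and $x_i\tau:=c_i$, the four words are $s\sigma,t\sigma,s\tau,t\tau$. A word of length $n$ has only one factorization into $n$ non-empty words. So each of $s,t$ determines each of $\sigma,\tau$, and Lemma \ref{l:U} applies.
\end{proof}

Stroppa and Yvon (2006) allow the factors in \eqref{eq:SY} to be words rather than letters. The theorem extends neither to such factors nor to the algebra containing the empty word $\varepsilon$. We show this by transporting justifications along a homomorphism, as in Anti\'c (2024, Lemma 9).

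\begin{example}\label{e:words}
Let $A:=\{0,1,2,3,4\}$, $\mathbf a:=22\cdot0\cdot3$, and $\mathbf b:=22\cdot1\cdot3$. Consider the following two cases, in which $h$ is a word homomorphism fixing $0$, $1$, and $4$:
\[
\begin{array}{c|c|c|c|c}
\text{algebra}&\mathbf c&\mathbf d&h(2)&h(3)\\\hline
(A^+,\cdot,A^+)&000\cdot0\cdot0&000\cdot1\cdot0&0&00\\
(A^\ast,\cdot,A^\ast)&0400&0410&\varepsilon&400
\end{array}
\]
Condition \eqref{eq:SY} holds for the indicated factors in the first case, and letter by letter in the second. In both cases $h(\mathbf a)=\mathbf c$.

The constants of a rule justifying $\mathbf c\to\mathbf d$ contain neither $2$ nor $3$, so $h$ fixes them. If such a rule justifies $\mathbf a\to\mathbf b$ by means of $\sigma$, it therefore justifies $\mathbf c\to h(\mathbf b)$ by means of $h\circ\sigma$. Hence
\[
\Jus(\mathbf a\to\mathbf b\as\mathbf c\to\mathbf d)\subseteq\Jus(\mathbf a\to\mathbf b\as\mathbf c\to h(\mathbf b)).
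\]
The rule $xx0y\to xx1y$ belongs to the right-hand side. It does not justify $\mathbf c\to\mathbf d$, because the prefix before the only $1$ in $\mathbf d$ is not a square. So the inclusion is strict, which excludes (b), and $\mathbf a\to\mathbf b$ has a non-trivial justification, which excludes (a). Thus $\mathbf a:\mathbf b::\mathbf c:\mathbf d$ fails in both cases.
\end{example}

\section{The monolinear fragment}\label{s:M}

A rule is \textit{\textbf{monolinear}} iff it contains no variable other than $x$, and $x$ occurs at most once on each side. Admitting only such rules in Definition \ref{d:prop} gives the relation $::_m$.

\begin{theorem}\label{t:mono}
Let $M$ be a cancellative monoid with at least two elements, with every element as a constant. Then $a:b::_mc:d$ iff there are $k,k',\ell,\ell',o,u\in M$ with
\[
a=kok',\qquad b=\ell o\ell',\qquad c=kuk',\qquad d=\ell u\ell'.
\]
\end{theorem}

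\begin{proof}
$(\Leftarrow)$ By cancellation, $s:=kxk'$ and $t:=\ell x\ell'$ determine every assignment. The proof of Lemma \ref{l:U} uses only the rules $s\to t$ and $t\to s$, which are monolinear, so it applies with $x\sigma:=o$ and $x\tau:=u$.

$(\Rightarrow)$ Every arrow, read as a ground rule, is a non-trivial justification of itself, so (a) never applies. Hence each of $a\to b\as c\to d$ and $b\to a\as d\to c$ has a monolinear rule justifying both of its arrows. If one of these two rules has $x$ on the right, then it has $x$ exactly once on each side, and multiplying out its constants gives the factorization. Otherwise both right-hand sides are ground, so $b=d$ and $a=c$. In that case take $k:=a$, $\ell:=b$, and all other factors equal to $1$.
\end{proof}

For $M=A^\ast$ this is Theorem 30 of Anti\'c (2024). For $M=(\mathbb Z,+)$ the factorization implies $a-b=c-d$. Conversely, that equation gives a factorization with $k=a-b$, $o=b$, $u=d$, and the other summands $0$. This is his Difference Proportion Theorem (Theorem 18).

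\section{Conclusion}

The Tree Proportion Theorem rests on the identities \eqref{eq:proj}: two fixed substitutions undo anti-unification for every pair of terms. A third substitution completes the description of proportions between finite terms.

Two questions of Anti\'c (2024) are not settled here. For \textbf{infinite trees}, the generalization $p\Uparrow r$ may be infinite and then cannot be a side of a rule. For \textbf{words}, we have no description of the full proportion relation. Example \ref{e:words} shows that, over alphabets with at least five letters, such a description must exclude some proportions of Stroppa and Yvon.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}
\item Anti\'c, C. (2022). Analogical proportions. \textit{Annals of Mathematics and Artificial Intelligence}, 90(6), 595--644.
\item Anti\'c, C. (2024). Analogical proportions II. arXiv:2405.13461.
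\item Cerna, D. M., \& Kutsia, T. (2023). Anti-unification and generalization: A survey. In \textit{IJCAI 2023}. arXiv:2302.00277.
\item Huet, G. (1976). \textit{R\'esolution d'\'equations dans des langages d'ordre $1,2,\ldots,\omega$}. Th\`ese d'\'Etat, Universit\'e Paris VII.
\item Plotkin, G. D. (1970). A note on inductive generalization. \textit{Machine Intelligence}, 5, 153--163.
\item Reynolds, J. C. (1970). Transformational systems and the algebraic structure of atomic formulas. \textit{Machine Intelligence}, 5, 135--151.
\item Stroppa, N., \& Yvon, F. (2006). \textit{Formal models of analogical proportions}. Technical report, ENST, Paris. hal-00145148.
\end{list}

\end{document}
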